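\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[sort]{cite}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_{2}}

\begin{document}

\title{On the Akrout--Tweed Bound\\ for the Adam Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does bias correction have to complicate the analysis of Adam? Akrout and Tweed disproved a lemma in the original analysis of this optimizer and proved a substitute, and most of their proof is spent controlling the correction factors. Here we give a short, self-contained proof in which those factors are handled by a perfect square and a telescoping sum. It also yields a smaller constant, for a wider range of Adam's parameters.
\end{abstract}

\section{Introduction}

Kingma and Ba's analysis of Adam \cite{kingma} relies on an inequality, their Lemma 10.4, which Bock et al.\ \cite{bock} later restated as a conjecture. Akrout and Tweed \cite{akrout} refuted the conjecture and established a modified form of it, containing a logarithmic factor like the one found by Reddi et al.\ \cite{reddi} for AMSGrad. We will prove the modified form, and somewhat more, from the Cauchy--Schwarz inequality and a few lines of algebra.

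Algorithm~\ref{alg} shows the part of Adam that concerns us, in the version used in \cite{akrout}. It acts on each coordinate separately, so all its variables can be taken to be scalars. The gradients $g_t$ may be any real numbers with $g_1\neq0$, a condition which ensures that every $v_t$ is positive. The loss functions and the parameter updates therefore play no role.

\begin{algorithm}
\caption{Adam's moment estimates}\label{alg}
\begin{algorithmic}[1]
\Require $\beta_1,\beta_2\in(0,1)$; $\lambda_m,\lambda_g\in(0,1]$; $T\in\mathbb{Z}^+$; gradients $g_1,\dots,g_T$; $m_0=v_0=0$.
\For{$t=1$ to $T$}
\State $m_t=\beta_1\lambda_m^{t-1}\,m_{t-1}+(1-\beta_1\lambda_g^{t-1})\,g_t$\label{line:m}
\State $v_t=\beta_2\,v_{t-1}+(1-\beta_2)\,g_t^2$\label{line:v}
\State $\widehat m_t=m_t/(1-\beta_1^t)$
\State $\widehat v_t=v_t/(1-\beta_2^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{akrout}, $g_{1:T}$ denotes the vector $[g_1,\dots,g_T]$, and likewise for other sequences. We put
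\[
x_1\triangleq1-\beta_1,\quad x_2\triangleq1-\beta_2,\quad
K\triangleq\frac{\beta_2}{\beta_2-\beta_1^2},
\]
the last of these when $\beta_1^2<\beta_2$. The quantity to be bounded is
\[
s_T\triangleq\sum_{t=1}^T\frac{\widehat m_t^2}{\sqrt{t\,\widehat v_t}},
\]
and the theorem in question, Result 1 of \cite{akrout}, is the following.

\medskip
\textbf{The Akrout--Tweed bound.}
\textit{Suppose that $\lambda_g=1$ and $2\beta_1-\beta_1^2\le\beta_2<2\beta_1^2$ in Algorithm~\ref{alg}, and let $\tau=\lfloor-\log2/\log\beta_1\rfloor$. Then for every $T\ge1$,}
\begin{equation}\label{eq:AT}
s_T<(2+\sqrt\tau)\sqrt{1+K\frac{x_1^2}{x_2}\log T}\;\norm{g_{1:T}}.
\end{equation}

\section{Proving the bound}\label{sec:proof}

We will bound $\widehat m_t$ in two ways: by $\widehat v_t$ at each step, and by the gradients over the whole run. When $\lambda_g=1$, line~\ref{line:m} of Algorithm~\ref{alg} gives
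\begin{equation}\label{eq:rec}
|m_t|\le\beta_1|m_{t-1}|+x_1|g_t|,
\end{equation}
whatever the value of $\lambda_m$ and the signs of the gradients. Both lemmas start from this inequality.

\medskip
\textbf{Lemma 1.}
\textit{If $\lambda_g=1$ and $\beta_1^2<\beta_2$, then for every $t\ge1$,}
\[
\frac{\widehat m_t^2}{\widehat v_t}\le K\frac{x_1^2}{x_2}.
\]

\begin{proof}
Let $q\triangleq\beta_1^2/\beta_2$, so that $\beta_1=\sqrt{q\beta_2}$ and $K=1/(1-q)$. Unrolling (\ref{eq:rec}) and line~\ref{line:v}, and applying Cauchy--Schwarz, we get
\begin{align*}
m_t^2&\le x_1^2\Bigg(\sum_{j=0}^{t-1}\beta_1^j\,|g_{t-j}|\Bigg)^{2}\\
&\le x_1^2\Bigg(\sum_{j=0}^{t-1}q^j\Bigg)\Bigg(\sum_{j=0}^{t-1}\beta_2^j\,g_{t-j}^2\Bigg)
=K\frac{x_1^2}{x_2}(1-q^t)\,v_t.
\end{align*}
Hence
\begin{equation}\label{eq:ratio}
\frac{\widehat m_t^2}{\widehat v_t}\le K\frac{x_1^2}{x_2}\cdot
\frac{(1-q^t)(1-\beta_2^t)}{(1-\beta_1^t)^2}.
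\end{equation}
The last fraction is at most $1$, because
\begin{equation}\label{eq:square}
(1-\beta_1^t)^2-(1-q^t)(1-\beta_2^t)=\big(q^{t/2}-\beta_2^{t/2}\big)^2
\end{equation}
is non-negative.
\end{proof}

The next lemma is a version of Hardy's inequality, and its proof adapts Elliott's classical argument \cite{elliott}.

\medskip
\textbf{Lemma 2.}
\textit{If $\lambda_g=1$, then for every $T\ge1$,}
\[
\norm{\widehat m_{1:T}}\le2\norm{g_{1:T}}.
\]

\begin{proof}
Let $a_t\triangleq|\widehat m_t|$, with $a_0\triangleq0$, and let $w_t\triangleq(1-\beta_1^t)/x_1$, so that $w_t-\beta_1w_{t-1}=1$. Dividing (\ref{eq:rec}) by $x_1$ gives
\[
|g_t|\ge w_ta_t-\beta_1w_{t-1}a_{t-1}.
\]
We multiply by $2a_t$ and use $2a_ta_{t-1}\le a_t^2+a_{t-1}^2$:
\begin{align*}
2a_t|g_t|&\ge(2w_t-\beta_1w_{t-1})\,a_t^2-\beta_1w_{t-1}a_{t-1}^2\\
&\ge a_t^2+\big(w_ta_t^2-w_{t-1}a_{t-1}^2\big).
\end{align*}
When we sum over $t$, the terms in the last bracket telescope to $w_Ta_T^2\ge0$. So by Cauchy--Schwarz,
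\[
\norm{a_{1:T}}^2\le2\sum_{t=1}^Ta_t|g_t|\le2\norm{a_{1:T}}\norm{g_{1:T}}.\qedhere
\]
\end{proof}

\medskip
\textbf{Result 1.}
\textit{If $\lambda_g=1$ and $\beta_1^2<\beta_2$, then for every $T\ge1$,}
\begin{equation}\label{eq:main}
s_T\le2\sqrt{1+K\frac{x_1^2}{x_2}\log T}\;\norm{g_{1:T}}.
\end{equation}
\textit{In particular, the Akrout--Tweed bound holds.}

\begin{proof}
We have $\widehat m_1^2=\widehat v_1=g_1^2$ and $\sum_{t=2}^T1/t\le\log T$. So Cauchy--Schwarz and the two lemmas give
\begin{align*}
s_T^2&\le\norm{\widehat m_{1:T}}^2\,\sum_{t=1}^T\frac{\widehat m_t^2}{t\,\widehat v_t}\\
&\le4\norm{g_{1:T}}^2\left(1+K\frac{x_1^2}{x_2}\log T\right),
\end{align*}
which is (\ref{eq:main}).

Under the hypotheses of (\ref{eq:AT}) we have $\beta_2\ge2\beta_1-\beta_1^2>\beta_1^2$, so (\ref{eq:main}) applies. Also, $2\beta_1-\beta_1^2<2\beta_1^2$ forces $\beta_1>2/3$, so $\tau\ge1$ and the strict inequality (\ref{eq:AT}) follows.
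\end{proof}

At $\beta_1=0.9$, for example, the leading constant falls from $2+\sqrt6\approx4.45$ to $2$, and the permitted interval for $\beta_2$ grows from $[0.99,1)$ to $(0.81,1)$.

\section{Comparing the proofs}

The only earlier proof of (\ref{eq:AT}) that we know of is Akrout and Tweed's, and our last step, which splits $s_T$ into two factors, is taken from it. The simplification lies in how the factors are bounded.

To bound $\widehat m_t^2/\widehat v_t$, Akrout and Tweed first treat $m_t^2/v_t$ by induction. They then show that $1-\beta_2^t\le(1-\beta_1^t)^2$ by a zero-crossing argument in continuous time, which rests on a transcendental inequality proved by a second such argument in their appendix. We need no comparison between the two correction factors. By keeping the term $1-q^t$ from the finite geometric sum, we reduce the matter to the identity (\ref{eq:square}), an instance of the familiar $(1-ab)^2-(1-a^2)(1-b^2)=(a-b)^2$.

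To bound $\norm{\widehat m_{1:T}}$, they normalize the gradients, reduce to the case $g_t\ge0$ and $\lambda_m=1$, quote the fact that exponential averaging cannot increase the 2-norm, and treat the times before and after $\tau$ separately. Lemma 2 replaces these steps with one telescoping sum, which is why $\tau$ disappears.

Several of our ingredients have appeared before. Weighted Cauchy--Schwarz is a standard way to bound Adam's step, and (\ref{eq:ratio}) itself occurs in the proof of Kim and Fan's Lemma G.2 \cite{kim}, where it is then relaxed to $K/x_2$. Pang \cite[Proposition 5.4]{pang} bounds the same ratio by $x_1/x_2$ when $\beta_1\le\beta_2$. Both constants exceed $Kx_1^2/x_2$ throughout the range of (\ref{eq:AT}). The constant in Lemma 1 cannot be lowered: if $\lambda_m=1$ and $g_t=(\beta_2/\beta_1)^t$ then (\ref{eq:ratio}) is an equality, and its last fraction tends to $1$.

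Lemma 2 is not new as an inequality about averages. When $\lambda_m=1$, $\widehat m_t$ is the mean of $g_1,\dots,g_t$ with weights proportional to $\beta_1^{-1},\dots,\beta_1^{-t}$, and Cartlidge's theorem on weighted means \cite{cartlidge} (see also Gao \cite{gao}) gives the lemma with the slightly better constant $2/(2-\beta_1)$. Our proof does not use that theorem. What we add is the observation that Hardy's inequality and (\ref{eq:square}) between them dispose of the bias correction in $s_T$.

The argument also covers the usual variants of Adam, still assuming $\beta_1^2<\beta_2$. Enlarging the denominator, by adding an $\epsilon$ or by taking a running maximum as AMSGrad does, can only reduce $s_T$. If bias correction is omitted, then the proof of Lemma 1 gives $m_t^2/v_t\le Kx_1^2/x_2$, and we have $|m_t|\le|\widehat m_t|$. So the uncorrected sum is at most
\[
2\sqrt{K\frac{x_1^2}{x_2}(1+\log T)}\;\norm{g_{1:T}}.
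\]
For uncorrected AMSGrad, Alacaoglu et al.\ \cite{alacaoglu} had already obtained this last bound without the factor $2$, using H\"older's inequality to sharpen Lemma 2 of \cite{reddi}.

\section{Conclusion}

The Akrout--Tweed bound follows from two short algebraic lemmas, and the stronger bound (\ref{eq:main}) holds whenever $\lambda_g=1$ and $\beta_1^2<\beta_2$.

\end{document}
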